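# The Critical Exponent of Späth's Algorithms for Large Samples with Normal Errors

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that a relation $A\mathbf x\approx\mathbf b$ is to be fitted to data in which $A$, as well as $\mathbf b$, may be inexact. Let $Z=[A\,\vdots\,\mathbf b]$ be $m\times(n+1)$, with its first $l$ columns exact ($0\le l\le n$), and let $C$ be the diagonal matrix whose diagonal has $l$ zeros followed by ones. The *orthogonal* $l_p$ approximation problem is

$$\text{find }\mathbf v\in\mathbb R^{n+1}\text{ to minimize }\|Z\mathbf v\|_p\text{ subject to }\mathbf v^TC\mathbf v=1. \tag{1.1}$$

The algorithms of Späth [9], as extended by Watson [13], freeze the weights $|(Z\mathbf v)_i|^{p-2}$, apply $k$ steps of the power method to the resulting eigenproblem, and repeat. Exact solution of the eigenproblem will be denoted by $k=\infty$. As reported in [13], Späth found convergence, whatever the value of $k$, for all $p$ between 1 and a number $p'$ which depended on the data and was about 2.7. The question considered here is what this number is.

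It is answered for the classical errors-in-variables model, with $n$ fixed and $m\to\infty$. The rows of $Z$ are independent, identically distributed points of a hyperplane, observed with independent normal errors of equal variance. The distribution of the true points is arbitrary, except that it must span the hyperplane and have finite fourth moments. Only $p\ge2$ is considered. Convergence means uniform convergence to the *global* solution of (1.1), from a prescribed, arbitrarily large compact set of starting directions which avoids one hyperplane.

If $l=0$ and $Z$ has singular values $\sigma_1\ge\dots\ge\sigma_{n+1}$, then the exponent up to which there is convergence for every $k$ is, with probability one,

$$p'=1+\frac{2}{1+(\sigma_{n+1}/\sigma_n)^2}+o(1). \tag{1.2}$$

The same exponent is critical for $k=\infty$ alone, and then no starting direction need be excluded. The value 2.7 corresponds to $\sigma_{n+1}/\sigma_n\approx0.42$, although no claim is made about Späth's own data. For $k=1$ the critical exponent is

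$$1+\frac{2}{1-(\sigma_{n+1}/\sigma_1)^2}+o(1), \tag{1.3}$$

provided that its limit is less than 4. If the true points are themselves normal with mean zero, the critical exponent is found for each $k$. There are corresponding formulas for all $l$. In particular, $l=n$ gives ordinary iteratively reweighted least squares, for which the answer in this model is 3.

Earlier results for these iterations with $p>2$ are local. They are given in [12, 13], and local rates for general iterations with $k=\infty$ are given in [2]. The global theorems of [13] require $p\le2$, when a quadratic majorant forces the objective to decrease. Later global theories for related iterations [3, 5, 6] also rest on monotonicity of an objective, possibly smoothed. For regression the value 3 is familiar from local analysis [7], while the guarantees for $p>2$ in [1, 10] concern modified methods. No earlier global result for the unmodified iterations with $p>2$ is known to the author. Descent is not available, because one step can increase the objective by an arbitrarily large factor (Section 5). What decreases instead, in the large sample limit, is a least squares measure of the error.

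Section 2 describes the model, and Section 3 bounds the critical exponent from above. Section 4 contains the main estimates, which concern the limiting iteration as $m\to\infty$. These are transferred to finite samples in Section 5, following a scheme used for the EM algorithm in [4].

## 2. THE ALGORITHMS AND THE ERROR MODEL

Write $\alpha=p-2\ge0$, $\langle\mathbf x,\mathbf y\rangle=\mathbf x^TC\mathbf y$ and $|\mathbf x|^2=\langle\mathbf x,\mathbf x\rangle$. The following is assumed throughout.

**(M)** The rows of $Z$ are the first $m$ of a sequence of independent copies of $\mathbf z=\boldsymbol\zeta+\boldsymbol\xi$. The error $\boldsymbol\xi$ is $N(\mathbf 0,C)$ and independent of $\boldsymbol\zeta$. The vector $\boldsymbol\zeta$ has finite fourth moments, and the null space of $S=E\boldsymbol\zeta\boldsymbol\zeta^T$ is spanned by a vector $\mathbf e$ with $|\mathbf e|=1$.

Unit error variance is no restriction, since scaling $Z$ does not affect the algorithms. The matrix $H=S+C$ is positive definite. Let $|\mathbf x|_S^2=\mathbf x^TS\mathbf x$ and $\|\mathbf x\|^2=\mathbf x^TH\mathbf x$. In the inner product defined by $H$, the matrix $H^{-1}C$ is self-adjoint and fixes $\mathbf e$, and the orthogonal complement of $\mathbf e$ is $U=\{\mathbf h:\langle\mathbf e,\mathbf h\rangle=0\}$. Let the eigenvalues of $H^{-1}C$ on $U$ be $1>\omega_1\ge\dots\ge\omega_n\ge0$, so that

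$$\omega_n\|\mathbf h\|^2\le|\mathbf h|^2\le\omega_1\|\mathbf h\|^2,\qquad\mathbf h\in U. \tag{2.1}$$

If $l=0$, then $\omega_i$ is the almost sure limit of $(\sigma_{n+1}/\sigma_{n+1-i})^2$. If $l>0$, then $\omega_n=0$.

Let $\eta$ be a standard normal variable, and define (with $0^0=1$)

$$J(\mathbf v)=\frac{\sum_{i=1}^m|\mathbf z_i^T\mathbf v|^\alpha\,\mathbf z_i\mathbf z_i^T}{m\,E|\eta|^\alpha},\qquad Q(\mathbf v)=J(\mathbf v)^{-1}C.$$

The algorithms act on directions, that is, on non-zero vectors up to a scalar factor. They are

$$\mathbf v^{(i+1)}=T_k(\mathbf v^{(i)}),\qquad i=0,1,2,\dots, \tag{2.2}$$

where $T_k(\mathbf v)$ is the direction of $Q(\mathbf v)^k\mathbf v$, and $T_\infty(\mathbf v)$ is the eigenvector for the largest eigenvalue of $Q(\mathbf v)$, which is required to be simple. For $\mathbf v\notin U$ let

$$V(\mathbf v)=\left\|\frac{\mathbf v}{\langle\mathbf e,\mathbf v\rangle}-\mathbf e\right\|^2,\qquad B_R=\{\mathbf v:V(\mathbf v)\le R^2\}.$$

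The sets $B_R$ exhaust the directions outside $U$. Except in Section 4, such directions are normalized by $\langle\mathbf e,\mathbf v\rangle=1$.

DEFINITION. Fix $R>0$. The *critical exponent* $p_k'(Z)$ is the supremum of the numbers $P\ge2$ such that, whenever $2\le p<P$, problem (1.1) has a unique solution up to sign, and (2.2) is well defined and converges to it uniformly for $\mathbf v^{(0)}\in B_R$.

Let $\bar J(\mathbf v)=EJ(\mathbf v)$, and let $\bar Q$ and $\bar T_k$ be formed from $\bar J$. If $C\mathbf v\ne\mathbf 0$, then $\mathbf z^T\mathbf v\ne0$ almost surely, so $\bar J(\mathbf v)$ is positive definite. To evaluate it, take $|\mathbf v|=1$ and put

$$g(t)=\frac{E|t+\eta|^\alpha}{E|\eta|^\alpha}.$$

Inserting a factor $\eta$ or $\eta^2-1$ in the expectation in the numerator gives $g'(t)$ or $g''(t)$, respectively. Also $\boldsymbol\xi=\eta C\mathbf v+\boldsymbol\xi'$, where $\eta=\boldsymbol\xi^T\mathbf v$, and $\boldsymbol\xi'$ is independent of $\eta$ with covariance $C-C\mathbf v\mathbf v^TC$. Therefore

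$$\bar J(\mathbf v)=\gamma C+G+\mathbf f\mathbf v^TC+C\mathbf v\mathbf f^T+\delta\,C\mathbf v\mathbf v^TC, \tag{2.3}$$

where, with $g$ and its derivatives evaluated at $t=\boldsymbol\zeta^T\mathbf v$,

$$\gamma=Eg,\qquad G=E[g\,\boldsymbol\zeta\boldsymbol\zeta^T],\qquad\mathbf f=E[g'\boldsymbol\zeta],\qquad\delta=Eg''.$$

Here $G\mathbf e=\mathbf 0$ and $\mathbf f^T\mathbf e=0$. Since $g''(0)=\alpha$,

$$\bar J(\mathbf e)=H+\alpha\,C\mathbf e\mathbf e^TC. \tag{2.4}$$

From now on $P$ denotes a number in $(2,4]$, or any number greater than 2 if $\boldsymbol\zeta$ is normal. The uniform strong law will be used in the following form [11, Lemma 1]. Suppose that a separable random function on a compact set has an integrable bound, and is almost surely continuous at each given point. Then its mean is continuous, and its sample means converge uniformly with probability one.

It follows that $J\to\bar J$ uniformly for $2\le p\le P$ and $\mathbf v$ in any compact set on which $C\mathbf v\ne\mathbf 0$. Likewise $m^{-1}\|Z\mathbf v\|_p^p\to E|\mathbf z^T\mathbf v|^p$ uniformly for $2\le p\le P$ and $\|\mathbf v\|=1$. A realization with these properties is fixed for the rest of the paper.

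The function $E|t+\eta|^p$ is even and strictly convex in $t$, so $\mathbf e$ is the only direction which maximizes $|\mathbf v|^p/E|\mathbf z^T\mathbf v|^p$. By compactness, all solutions $\hat{\mathbf v}$ of (1.1) tend to $\mathbf e$ as $m\to\infty$, uniformly for $2\le p\le P$. This is the usual consistency argument (see [14]).

## 3. LOCAL CONVERGENCE ANALYSIS

Define $\mu_0=1$ and $\mu_j=(p-1)\omega\mu_{j-1}-\alpha$, so that

$$\mu_k(p,\omega)=1-(p-1)(1-\omega)\sum_{j=0}^{k-1}\big((p-1)\omega\big)^j. \tag{3.1}$$

These are the convergence factors in the proof of [13, Theorem 3], with $q=2$ and $w_i=(p-1)\omega_i$. When $(p-1)\omega<1$, the formula also defines $\mu_\infty$.

For $0\le\omega<1$ and finite $k\ge1$, $\mu_k$ decreases strictly from $\omega^k$ to $-\infty$ as $p$ increases from 2. Let $p_k>2$ be the root of

$$\min_i\mu_k(p,\omega_i)=-1.$$

The sequence $p_k$ is non-increasing, and its first term and its limit are

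$$p_1=1+\frac2{1-\omega_n},\qquad p_\infty=1+\frac2{1+\omega_1}. \tag{3.2}$$

Let $W$ be the restriction of $(p-1)H^{-1}C$ to $U$, and put $M_0=I$, $M_j=WM_{j-1}-\alpha I$. Then $M_k$ is self-adjoint with eigenvalues $\mu_k(p,\omega_i)$, and it has a limit $M_\infty$ if $(p-1)\omega_1<1$. Watson's linearization is needed in a form which is uniform in $m$, $p$ and $k$.

LEMMA 1. *Let $\varepsilon>0$, and suppose either that $k$ is fixed and finite or that $(P-1)\omega_1<1$. Then there exist $\varrho>0$ and $m_0$ such that*

$$\|T_k(\mathbf v)-\hat{\mathbf v}-M_k(\mathbf v-\hat{\mathbf v})\|\le\varepsilon\|\mathbf v-\hat{\mathbf v}\| \tag{3.3}$$

*for $m\ge m_0$, $2\le p\le P$, $\mathbf v\in B_\varrho$ and any solution $\hat{\mathbf v}$ of* (1.1). *In the second case the same $\varrho$ and $m_0$ serve for all $k\le\infty$.*

*Proof.* Stationarity gives $J(\hat{\mathbf v})\hat{\mathbf v}=\hat\lambda C\hat{\mathbf v}$, and $\hat\lambda\to p-1$ by (2.4). The Jacobian of $J(\mathbf v)\mathbf v$ is $(p-1)J(\mathbf v)$. Thus, if $\tilde J$ is the mean of $J$ on the segment from $\hat{\mathbf v}$ to $\mathbf v$,

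$$J(\mathbf v)\mathbf v-\hat\lambda C\hat{\mathbf v}=(p-1)\tilde J(\mathbf v-\hat{\mathbf v}).$$

For any normalized $\mathbf d$ it follows that

$$\hat\lambda Q(\mathbf v)\mathbf d=\hat{\mathbf v}+[I-(p-1)J(\mathbf v)^{-1}\tilde J](\mathbf v-\hat{\mathbf v})+\hat\lambda Q(\mathbf v)(\mathbf d-\hat{\mathbf v}).$$

As $\mathbf v\to\mathbf e$ and $m\to\infty$, the two matrices on the right tend on $U$ to $-\alpha I$ and $W$, uniformly in $p$. Both limits preserve $U$, so normalization changes only the error term. Given $\varepsilon'>0$, the normalized multiple $\mathbf d^+$ of $Q(\mathbf v)\mathbf d$ therefore satisfies

$$\|\mathbf d^+-\hat{\mathbf v}-W(\mathbf d-\hat{\mathbf v})+\alpha(\mathbf v-\hat{\mathbf v})\|\le\varepsilon'(\|\mathbf d-\hat{\mathbf v}\|+\|\mathbf v-\hat{\mathbf v}\|)$$

for large $m$ and for $\mathbf v,\mathbf d$ in a fixed neighbourhood of $\mathbf e$. Let $\Delta_j$ be the left side of (3.3) with $k=j$. Then $\Delta_0=0$ and, while the inner iterates remain in that neighbourhood,

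$$\Delta_j\le(\|W\|+\varepsilon')\Delta_{j-1}+\varepsilon'(\|M_{j-1}\|+1)\|\mathbf v-\hat{\mathbf v}\|.$$

For fixed $k$ this gives (3.3) if $\varepsilon'$ and $\varrho$ are small. If $(P-1)\omega_1<1$, then the $M_j$ are bounded, and $\|W\|+\varepsilon'$ may be kept below a constant less than 1. Induction then gives (3.3) for all finite $k$, and also keeps the inner iterates in the neighbourhood. In this case $\mathbf e$ is a simple dominant eigenvector of $\bar Q(\mathbf e)$. Hence $T_k(\mathbf v)\to T_\infty(\mathbf v)$ for small $\varrho$ and large $m$, and (3.3) holds for $k=\infty$. ∎

THEOREM 1. *If $1\le k\le\infty$ and $p_k<P$, then $\limsup_{m\to\infty}p_k'(Z)\le p_k$.*

*Proof.* Take $p$ slightly greater than $p_k$. Since $(p_\infty-1)\omega_1<1$, Lemma 1 applies (with $P=p$) even if $k=\infty$. Write $\mathbf v-\hat{\mathbf v}=\mathbf h_1+\mathbf h_2$, where $\mathbf h_1$ belongs to the eigenvalues of $M_k$ of modulus greater than 1, and $\mathbf h_2$ to the others. Let $\Lambda>1$ be the least of the former moduli, and take $4\varepsilon<\Lambda-1$. If $\mathbf v\in B_\varrho$ and $\|\mathbf h_2\|\le\|\mathbf h_1\|$, then after one step

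$$\|\mathbf h_1^+\|\ge(\Lambda-2\varepsilon)\|\mathbf h_1\|\ge(1+2\varepsilon)\|\mathbf h_1\|\ge\|\mathbf h_2^+\|.$$

Thus, for large $m$, there are starting points arbitrarily near $\hat{\mathbf v}$ whose iterates leave $B_\varrho$. By (3.3) they do so arbitrarily late, which excludes uniform convergence. ∎

## 4. GLOBAL CONVERGENCE OF THE LIMITING ITERATION

Some inequalities for $g$ are required first.

LEMMA 2. (i) *If $0\le\alpha\le2$, then $g\ge1$, $tg'\ge0$, $g'^2\le2\alpha(g-1)$ and $2(g-1)\le\alpha t^2$.*

(ii) *If $0\le\alpha\le1$, then also*

$$-\alpha(1-\alpha)\le g''\le\alpha e^{-t^2/2},\qquad g'^2\le\alpha^2\min(t^2,2),\qquad g'^2\le\alpha^2(1+\alpha)g.$$

*Proof.* Since $g$ is even, let $t\ge0$. Pairing $\eta$ with $-\eta$ in the formula for $g'$ shows that $g'\ge0$. Differentiating $E|t+\sigma\eta|^\alpha=\sigma^\alpha E|t/\sigma+\eta|^\alpha$ at $\sigma=1$ gives $g''+tg'=\alpha g$. Hence

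$$(e^{t^2/2}g'')'=(\alpha-1)e^{t^2/2}g',\qquad(e^{t^2/2}g''')'=(\alpha-2)e^{t^2/2}g''. \tag{4.1}$$

For $\alpha\le1$ the first equation gives $g''\le\alpha e^{-t^2/2}$. For $1\le\alpha\le2$, $g$ is convex, and the second gives $g'''\le0$. In both cases $g''\le\alpha$, and (i) follows by integration.

Now let $\alpha\le1$. Integrating the upper bound for $g''$ gives $g'\le\alpha\min(t,\sqrt{\pi/2})$. Inserting $g'\le\alpha t$ in (4.1) gives the lower bound for $g''$. Finally, $g''^2+(1-\alpha)g'^2$ has derivative $-2tg''^2$, so $(1-\alpha)g'^2\le\alpha^2$. Adding $\frac12\alpha g'^2\le\alpha^2(g-1)$ yields $g'^2\le2\alpha^2g/(2-\alpha)\le\alpha^2(1+\alpha)g$. ∎

Unless otherwise stated, the current point in this section is

$$\mathbf v=c\,\mathbf e+\mathbf y,\qquad\mathbf y\in U,\quad a=|\mathbf y|,\quad c>0,\quad c^2+a^2=1,$$

and $\bar J$, $\bar Q$ are evaluated at $\mathbf v$. Let $\theta=E\min(t^2,2)$, so that $\theta\le\min(|\mathbf y|_S^2,2)$. Let $|\mathbf x|_G^2=\mathbf x^TG\mathbf x$, which is at least $|\mathbf x|_S^2$.

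LEMMA 3. *Let $\alpha\le1$ and $a\le r\le\max(a,2^{-1/2})$. Let $\mathbf d=c\,\mathbf e+\mathbf x$, where $\mathbf x\in U$, $\rho=|\mathbf x|\le r$ and $\langle\mathbf v,\mathbf d\rangle\ge0$. Then*

$$\Phi(\mathbf d)=\mathbf x^T\bar J\mathbf d-\frac{r\rho}{c}\,\mathbf e^T\bar J\mathbf d$$

*satisfies*

$$\Phi(\mathbf d)\ge|\mathbf x|_G^2-\gamma\rho(r-\rho)-\alpha\sqrt\theta\,|\mathbf x|_G-\alpha(1-\theta/4)\rho(r+a). \tag{4.2}$$

*Proof.* Put $\chi=\langle\mathbf y,\mathbf x\rangle$, $\tau=\langle\mathbf v,\mathbf d\rangle=c^2+\chi$ and $X=r\rho-\chi$. Then $|\chi|\le a\rho$ and $X\ge0$. By (2.3),

$$\Phi(\mathbf d)=|\mathbf x|_G^2-\gamma\rho(r-\rho)+(\tau-X)\,\mathbf f^T\mathbf x-\delta\tau X.$$

Lemma 2 and the Cauchy–Schwarz inequality give $|\mathbf f^T\mathbf x|\le\alpha\sqrt\theta\,|\mathbf x|_G$. Also $\delta\le\alpha(1-\theta/4)$, because $e^{-t^2/2}\le1-\frac14\min(t^2,2)$. It remains to show that $|\tau-X|\le1$ and $\tau X\le\rho(r+a)$.

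First, $\tau-X=1-a^2+2\chi-r\rho\le1-(a-\rho)^2\le1$. If $r=a$, then $X-\tau\le X+\tau=c^2+a\rho\le1$. Otherwise $a\le r\le2^{-1/2}$, and $X-\tau\le(r+a)^2-1\le1$.

Second, if $\tau\le1$, then $\tau X\le X\le\rho(r+a)$. If $\tau>1$, then $\chi>0$, and $\tau X\le(1+\chi)(r\rho-\chi)\le r\rho$, since $r\rho\le1$. ∎

The next theorem is the main estimate. Its constant does not depend on $k$ or $n$, and it depends on the distribution of $\boldsymbol\zeta$ only through $\omega_1$. The inner iterates are confined to a cone by a boundary condition of the kind used for cross-positive matrices [8].

THEOREM 2. *Let $2\le p<p_\infty$, so that $\kappa=(p-1)\omega_1+p-2<1$. Then for all $\mathbf v\notin U$ and $1\le k\le\infty$,*

$$V(\bar T_k(\mathbf v))\le\kappa V(\mathbf v). \tag{4.3}$$

*The largest eigenvalue of $\bar Q(\mathbf v)$ is simple, and $\mathbf v$ has a non-zero component along its eigenvector.*

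*Proof.* Put $\omega=\omega_1$. (If $\omega_1=0$, use a small $\omega>0$, also in $\kappa$, and let it tend to zero at the end.) With $\lambda=(1-\omega)/\omega$, (2.1) and $\kappa<1$ give $\alpha<1$ and

$$|\mathbf x|_G^2\ge\lambda|\mathbf x|^2\quad(\mathbf x\in U),\qquad(1-\alpha)\lambda>2\alpha. \tag{4.4}$$

Suppose first that $k$ is finite. Since $\mathbf e$ is a fixed point by (2.4), assume that $Y=\|\mathbf y\|>0$. Let

$$r=\min\{\sqrt\omega\,Y,\ \max(a,2^{-1/2})\},$$

so that $r>0$ and $a\le r\le1$. For $\mathbf d$ as in Lemma 3, put $N^2=\rho^2+|\mathbf x|_G^2\ge\|\mathbf x\|^2$. Since $a\rho+\sqrt\theta\,|\mathbf x|_G\le N\sqrt{a^2+\theta}$, (4.2) implies

$$\Phi(\mathbf d)\ge N^2-(1+\alpha)\rho r-(\gamma-1)\rho(r-\rho)-\alpha N\sqrt{a^2+\theta}, \tag{4.5}$$

where $a^2+\theta\le Y^2$.

*Step 1: if $\rho=r$, then $\Phi(\mathbf d)>0$.* If $r=\sqrt\omega\,Y$, then $N\ge Y$ by (2.1), and (4.5) gives $\Phi\ge(1-\kappa)N^2>0$. Otherwise $r^2\ge\frac12$, so that

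$$\sqrt\theta\,|\mathbf x|_G\le|\mathbf x|_G^2+\theta/4\le|\mathbf x|_G^2+\theta r^2/2.$$

Then (4.2) gives $\Phi\ge(1-\alpha)|\mathbf x|_G^2-2\alpha r^2$, which is positive by (4.4).

*Step 2: all inner iterates lie in the closed convex cone*

$$K=\{\mathbf d:|\mathbf d_U|\le(r/c)\langle\mathbf e,\mathbf d\rangle\},\qquad\mathbf d_U=\mathbf d-\langle\mathbf e,\mathbf d\rangle\mathbf e.$$

The matrix $\bar Q$ is self-adjoint and non-negative in the inner product defined by $\bar J$. Write $\mathbf v=\mathbf v_0+\sum_{i\ge1}\mathbf v_i$, where $C\mathbf v_0=\mathbf 0$ and the $\mathbf v_i$ are eigenvectors for distinct eigenvalues $\lambda_i>0$. For $\nu\ge0$ let

$$\mathbf q(\nu)=\sum_{i\ge1}e^{-\nu/\lambda_i}\mathbf v_i.$$

Then $C\mathbf q'=-\bar J\mathbf q$ and $C\mathbf q(0)=C\mathbf v$. Also $\langle\mathbf v,\mathbf q\rangle>0$, because $\langle\mathbf v,\mathbf v_i\rangle=\lambda_i\mathbf v_i^T\bar J\mathbf v_i$.

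Let $\psi=(r/c)\langle\mathbf e,\mathbf q\rangle-|\mathbf q_U|$, so that $\psi(0)=r-a\ge0$. Since $C\mathbf q\ne\mathbf 0$, at any zero of $\psi$ the vector $\mathbf q$ is a positive multiple of some $\mathbf d$ as in Lemma 3, with $\rho=r$. There $\psi'$ is the same multiple of $\Phi(\mathbf d)/r$, and is positive by Step 1. Hence $\mathbf q(\nu)\in K$ for all $\nu\ge0$. Now $\mathbf v\in K$, and

$$\bar Q^j\mathbf v=\int_0^\infty\frac{\nu^{j-1}}{(j-1)!}\,\mathbf q(\nu)\,d\nu\in K,\qquad j\ge1.$$

Moreover $\langle\mathbf v,\bar Q^j\mathbf v\rangle>0$, and so $\langle\mathbf e,\bar Q^j\mathbf v\rangle>0$.

*Step 3: the last inner step.* Let $\mathbf d=c\,\mathbf e+\mathbf x$ be a positive multiple of $\bar Q^k\mathbf v$. By Step 2, Lemma 3 applies, and $\bar J\mathbf d=C\mathbf d^-$ for some $\mathbf d^-\in K$. Thus

$$\Phi(\mathbf d)=\langle\mathbf x,\mathbf d^-_U\rangle-\rho(r/c)\langle\mathbf e,\mathbf d^-\rangle\le0.$$

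By Lemma 2, $0\le\gamma-1\le\frac12\alpha|\mathbf y|_S^2$. If $|\mathbf y|_S^2\le4$, then $\gamma-1\le1+\alpha$, and (4.5) gives

$$N^2\le(1+\alpha)(2\rho r-\rho^2)+\alpha NY\le(1+\alpha)\omega Y^2+\alpha NY.$$

If $|\mathbf y|_S^2>4$, then $a^2+\theta\le\frac35Y^2<(\frac78Y)^2$. As $\rho(r-\rho)\le\frac14$, (4.5) now gives

$$N^2\le(1+\alpha)\omega Y^2+\tfrac18\alpha Y^2+\tfrac78\alpha NY.$$

In either case $N^2\le\kappa Y\max(N,Y)$. Hence $N<Y$ and $N^2\le\kappa Y^2$. Division by $c^2$ gives (4.3).

*Step 4: $k=\infty$.* The dominant eigenvectors of $\bar Q$ minimize $\mathbf d^T\bar J\mathbf d$ subject to $|\mathbf d|=1$. The value at $\mathbf e$ is $\gamma+\delta c^2\le\gamma+\alpha c^2$. If $|\mathbf d|=1$ and $\langle\mathbf v,\mathbf d\rangle=0$, then $|\mathbf d_U|\ge c$ by Bessel's inequality, and the value is

$$\gamma+|\mathbf d_U|_G^2\ge\gamma+\lambda c^2>\gamma+\alpha c^2.$$

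So no dominant eigenvector satisfies $\langle\mathbf v,\mathbf d\rangle=0$, which proves the last assertion of the theorem. It follows that $\bar T_k(\mathbf v)\to\bar T_\infty(\mathbf v)$, and (4.3) passes to the limit. ∎

COROLLARY 1. *If $l=0$ and $2\le p<p_\infty$, then $\bar T_\infty(\mathbf v)$ is defined and lies outside $U$ for every $\mathbf v\ne\mathbf 0$.*

*Proof.* Only unit vectors $\mathbf v\in U$ remain to be considered. For these $\bar J\mathbf e=\gamma\mathbf e$, so $U$ is invariant under $\bar J$. For non-zero $\mathbf x\in U$, put $s=\boldsymbol\zeta^T\mathbf x$ and $\tau=\langle\mathbf v,\mathbf x\rangle$. Lemma 2(ii) gives $2|g's\tau|\le\alpha gs^2+\alpha(1+\alpha)\tau^2$ and $g''\ge-\alpha(1-\alpha)$. By (4.4),

$$\mathbf x^T\bar J\mathbf x-\gamma|\mathbf x|^2=E[gs^2+2g's\tau+g''\tau^2]\ge(1-\alpha)|\mathbf x|_G^2-2\alpha|\mathbf x|^2>0.$$

Hence $\bar T_\infty(\mathbf v)=\mathbf e$. ∎

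With a single inner step the range of $p$ is larger.

THEOREM 3. *Let $2\le p<\min(p_1,4)$ and $\bar\alpha=\min(p_1,4)-2$. Then* (4.3) *holds for $k=1$ and all $\mathbf v\notin U$, with $\kappa=1-(1-\alpha/\bar\alpha)(1-\omega_1)$.*

*Proof.* Note that $1\le\bar\alpha\le2$. With $L=\frac12(\bar\alpha-1)$, (2.1) and (3.2) give $|\mathbf h|^2\ge L|\mathbf h|_S^2$ on $U$.

Let $\mathbf d=\phi c\,\mathbf e+\mathbf x$, $\mathbf x\in U$, be the multiple of $\bar Q\mathbf v$ with $\langle\mathbf v,\mathbf d\rangle=1$. Put $\mathbf w=\mathbf d-\phi\mathbf v=\mathbf x-\phi\mathbf y$, $\nu=\phi-1$ and $s=\boldsymbol\zeta^T\mathbf x$. Then $\langle\mathbf y,\mathbf w\rangle=-\nu$, so that

$$|\mathbf x|^2-\phi^2|\mathbf y|^2=|\mathbf w|^2-2\phi\nu, \tag{4.6}$$

$$L\,E(s-t)^2\le|\mathbf x-\mathbf y|^2=|\mathbf w+\nu\mathbf y|^2\le|\mathbf w|^2-\nu^2. \tag{4.7}$$

By (2.3), $\gamma C\mathbf d+G\mathbf x+\mathbf f$ is a multiple of $C\mathbf v$, and multiplication by $\mathbf e^T$ shows that the factor is $\gamma\phi$. Thus $\gamma C\mathbf w+G\mathbf x+\mathbf f=\mathbf 0$. Multiplication by $\mathbf x^T$ gives

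$$\gamma(|\mathbf w|^2-\phi\nu)+E[gs^2+g's]=0.$$

Subtract twice this from (4.6), add $E[s^2-\phi^2t^2]$, and write $u=2(g-1)$. Using (4.7),

$$\begin{aligned}\|\mathbf x\|^2-\phi^2\|\mathbf y\|^2&=E[-(1+u)(s^2+|\mathbf w|^2)-2g's+u\phi\nu-\phi^2t^2]\\&\le E[\Psi+u\nu-\nu^2-\phi^2t^2],\end{aligned} \tag{4.8}$$

where $\Psi=-(1+u)s^2-2g's-L(s-t)^2$.

The integrand is now bounded pointwise. Changing both signs if necessary, let $t\ge0$, and put $t_0=g'/\bar\alpha$ and $u_0=u/\bar\alpha$. Lemma 2 gives $0\le t_0\le t$ and $t_0^2\le u_0$. If $s\ge0$, then $\Psi\le0$. If $s<0$, then $(s-t)^2\ge(s-t_0)^2\ge-4st_0$, and so $\Psi\le-(1+u)s^2-2t_0s$. In both cases $\Psi\le u_0/(1+u)$. Therefore

$$u_0\phi^2-(\Psi+u\nu-\nu^2)\ge(1+u_0)\nu^2+(2u_0-u)\nu+\frac{u_0u}{1+u}.$$

This quadratic in $\nu$ is non-negative, because $u/2\le u_0\le u$ implies

$$(2u_0-u)^2\le u_0^2\le2u_0u\le\frac{4(1+u_0)u_0u}{1+u}.$$

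Since $u_0\le(\alpha/\bar\alpha)t^2$, (4.8) yields

$$\|\mathbf x\|^2\le\phi^2\big(\|\mathbf y\|^2-(1-\alpha/\bar\alpha)|\mathbf y|_S^2\big)\le\kappa\phi^2\|\mathbf y\|^2.$$

As $\mathbf d\ne\mathbf 0$, this forces $\phi\ne0$. Division by $\phi^2c^2$ completes the proof. ∎

THEOREM 4. *Let $\boldsymbol\zeta$ be normal with mean zero, let $k$ be finite, and let $2\le p<p_k$. Then* (4.3) *holds for all $\mathbf v\notin U$, with $\kappa=\max\{\omega_1^2,\max_i\mu_k(p,\omega_i)^2\}<1$.*

*Proof.* Take $\|\mathbf v\|=1$. Since $\mathbf z$ is $N(\mathbf 0,H)$, the calculation leading to (2.3) gives $\bar J=H+\alpha H\mathbf v\mathbf v^TH$. Hence

$$\bar Q\mathbf d=H^{-1}C\mathbf d-\frac{\alpha}{1+\alpha}\langle\mathbf v,\mathbf d\rangle\,\mathbf v.$$

It is shown by induction that $\bar Q^j\mathbf v$ is a positive multiple of $\mathbf d_j=\pi_j(H^{-1}C)\mathbf v$, where $\pi_j$ is a polynomial with $\pi_j(1)=1$ and

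$$\mu_j(p,\omega)\le\pi_j(\omega)\le\omega^j,\qquad0\le\omega\le1. \tag{4.9}$$

Take $\pi_0=1$, and suppose that the claim holds for $j-1$. Then $\langle\mathbf v,\mathbf d_{j-1}\rangle\ge0$, because $C\bar Q^{j-1}$ is positive semidefinite. Also $\langle\mathbf v,\mathbf d_{j-1}\rangle\le1$, because it is an average of values of $\omega\pi_{j-1}(\omega)$. With $\beta=\alpha\langle\mathbf v,\mathbf d_{j-1}\rangle/(1+\alpha)$, the next polynomial is $\pi_j=(\omega\pi_{j-1}-\beta)/(1-\beta)$. Thus

$$1-\pi_j=\frac{1-\omega\pi_{j-1}}{1-\beta},\qquad1\le\frac1{1-\beta}\le p-1.$$

Since $1-\mu_j=(p-1)(1-\omega\mu_{j-1})$, (4.9) follows. One outer step therefore preserves the component of $\mathbf v$ along $\mathbf e$, and multiplies its other components by the numbers $\pi_k(\omega_i)$, whose squares are at most $\kappa$. ∎

## 5. THE CRITICAL EXPONENT

The global estimates hold up to the points at which Theorem 1 detects instability, so the two can be combined.

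THEOREM 5. *Let* (M) *hold and let $R>0$. With probability one, as $m\to\infty$:*

(i) *$\inf_{1\le k\le\infty}p_k'(Z)\to p_\infty$ and $p_\infty'(Z)\to p_\infty$. If $l=0$, the second statement remains true when $B_R$ is replaced by the set of all directions.*

(ii) *$\liminf p_1'(Z)\ge\min(p_1,4)\ge3$, and $p_1'(Z)\to p_1$ if $\omega_n<\frac13$.*

(iii) *If $\boldsymbol\zeta$ is normal with mean zero, then $p_k'(Z)\to p_k$ for every $k$.*

*Proof.* Theorem 1 supplies the upper bounds. For the lower bounds, take $P>2$ less than $p_\infty$, $\min(p_1,4)$ or $p_k$, respectively; in (iii) it is enough to treat finite $k$. All estimates below are uniform for $2\le p\le P$, and in case (i) also for $1\le k\le\infty$. By Theorem 2, 3 or 4, (4.3) holds with a fixed $\kappa<1$.

First, $T_k\to\bar T_k$ uniformly on $B_R$. For fixed finite $k$ this follows from $J\to\bar J$. In case (i), Theorem 2 and compactness give positive lower bounds for the gap below the largest eigenvalue of $\bar Q(\mathbf v)$, and for the component of $\mathbf v$ along its eigenvector. Such bounds persist for $Q(\mathbf v)$ when $m$ is large. Hence $T_\infty\to\bar T_\infty$, and both power iterations converge at a uniform geometric rate. For any given accuracy, this leaves only finitely many $k$ to consider. Thus

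$$\|T_k(\mathbf v)-\mathbf e\|\le\sqrt\kappa\,\|\mathbf v-\mathbf e\|+\varepsilon_m,\qquad\mathbf v\in B_R,\quad\varepsilon_m\to0. \tag{5.1}$$

Next, (3.1) shows that $\|M_k\|$ is bounded by a constant less than 1. By Lemma 1 there exist $\kappa'<1$ and $0<\varrho\le R$ such that, for large $m$ and any solution $\hat{\mathbf v}$,

$$\|T_k(\mathbf v)-\hat{\mathbf v}\|\le\kappa'\|\mathbf v-\hat{\mathbf v}\|,\qquad\mathbf v\in B_{3\varrho}. \tag{5.2}$$

Take $m$ so large that all solutions lie in $B_\varrho$ and $\varepsilon_m\le\frac12(1-\sqrt\kappa)\varrho$. Every solution is a fixed point of $T_k$ for finite $k$, so (5.2) shows that the solution is unique. By (5.1), the iterates remain in $B_R$ and enter $B_\varrho$ within a bounded number of steps. They then lie in the ball of radius $2\varrho$ about $\hat{\mathbf v}$. This ball is contained in $B_{3\varrho}$, and (5.2) gives uniform convergence.

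Finally, let $l=0$ and $k=\infty$. By Corollary 1 and compactness, $\bar T_\infty$ maps all directions into some $B_{R'}$. Since $J\to\bar J$ uniformly on the whole unit sphere, $T_\infty$ maps them into $B_{R'+1}$ for large $m$, and the preceding argument applies. ∎

Formulas (1.2) and (1.3) are the cases $l=0$ of (i) and (ii). The proof also shows that convergence is linear, and that in case (i) the value of $k$ may be changed freely from one step to the next. If $Z$ has an exact column, for example one representing an intercept, then the limit in (ii) is 3.

COROLLARY 2. *Let* (M) *hold with $l=n$, so that* (2.2) *is iteratively reweighted least squares for $l_p$ regression. Then its critical exponent tends to 3 with probability one. If each hyperplane through the origin contains a row of $A$ with probability zero, all starting points may be admitted.*

*Proof.* Here every $\omega_i$ is zero, and $T_k(\mathbf v)$ is the direction of $J(\mathbf v)^{-1}C\mathbf e$ for all $k$. The first assertion is therefore Theorem 5(i). Under the further hypothesis, $\mathbf z^T\mathbf v\ne0$ almost surely for each $\mathbf v\ne\mathbf 0$. Then $\bar J$ is continuous and positive definite on the unit sphere, and $J\to\bar J$ uniformly there. Since $\mathbf e^TC\bar J^{-1}C\mathbf e>0$, for large $m$ one step maps all directions into a fixed $B_{R'}$. ∎

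Two examples, both for the limiting iteration, indicate the scope of these results.

EXAMPLE 1. The iteration need not be a descent method. Let $2<p<3$ and $k=1$, and begin with $\boldsymbol\zeta$ normal with mean zero and $\omega_1>\omega_n$. The proof of Theorem 4 shows that $\mathbf v$ can be chosen with $\mathbf e$, $\mathbf v$ and $\mathbf d=\bar T_1(\mathbf v)$ linearly independent. Take $\mathbf a$ with $\mathbf a^T\mathbf e=\mathbf a^T\mathbf v=0\ne\mathbf a^T\mathbf d$, and replace $\boldsymbol\zeta$ by $M\mathbf a$ with probability $M^{-(p+2)/2}$. As $M\to\infty$, the changes in $\bar J(\mathbf v)$ and in the expected objective at $\mathbf v$ tend to zero. The expected objective at the next iterate, however, grows like $M^{(p-2)/2}$. Theorem 3 applies for all large $M$.

EXAMPLE 2. Normality of $\boldsymbol\zeta$ cannot be omitted from Theorem 4, so local stability does not always imply global convergence under (M). Choose $p$ and $k$ with

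$$\Sigma=\sum_{j=0}^{k-1}\Big(\frac{p-1}{2}\Big)^j>4,$$

for instance $p=3$, $k\ge5$, or $p=8$, $k\ge2$. Let $n=1$, $l=0$, and let $\mathbf a$ be a unit vector in $U$. Let $\boldsymbol\zeta$ take each of the values $\pm M\mathbf a$ with probability $\Lambda M^{-p}$, and be zero otherwise. As $M\to\infty$, $\omega_1\to1$, so that eventually $p<p_k$.

For the unit vector $\mathbf v$ along $\mathbf e+h\mathbf a$, $h>0$, choose $\Lambda$ so that $\bar J(\mathbf v)\to I+\alpha\mathbf v\mathbf v^T+\mathbf a\mathbf a^T$. For this matrix the inner iterates $\mathbf e+h_j\mathbf a$ satisfy $2h_j=(p-1)h_{j-1}-\alpha h+O(h^2)$. Hence $h_k=(1-\Sigma/2)h+O(h^2)<-h$ if $h$ is small. Fix such an $h$, and then a large $M$. Since the convergence factor at $\mathbf e$ exceeds $-1$, continuity gives $h'\in(0,h)$ such that $\mathbf e+h'\mathbf a$ is mapped to $\mathbf e-h'\mathbf a$. By symmetry this is a cycle of period two.

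Theorem 5 does not say how large $m$ must be. For general $\boldsymbol\zeta$ it also does not determine the critical exponent for an individual $k$ with $1<k<\infty$, or for $k=1$ when $\omega_n\ge\frac13$. These questions, and the case of errors which are not normal, are left open.
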